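# A Square-Root Law for Computing One Fourier Coefficient of a k-Bounded Function Exactly

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f$ be a sum of $m$ subfunctions, each depending on at most $k$ of $L$ variables over an alphabet of size $M$. The probe method of Zhou, Sun and Heckendorn reaches a Fourier coefficient of low order by first computing all the coefficients above it. We show that one coefficient can be computed exactly at a much lower cost. Fix $k$, assume noise-free evaluations, and take a coefficient of order at most $k-2$, such as the mean. If the linkage is known, the worst-case number of evaluations is $\Theta(M^k+M^{k-1}\sqrt m)$. If it is unknown, an adaptive randomized algorithm succeeds with probability $2/3$ using $O(M^k\sqrt\nu\,\log^{\lfloor k/2\rfloor}2\nu)$ evaluations, where $\nu=1+m/M$. For fixed $M$ this is optimal up to logarithmic factors. With unknown linkage, both adaptivity and randomness are necessary: the non-adaptive cost is $\Theta(M^k+M^{k-1}m)$, and the same lower bound holds for deterministic algorithms. The upper bounds do not depend on $L$. The lower bounds hold for $L\ge m+k$.

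**Categories and Subject Descriptors:** F.2 [Analysis of Algorithms and Problem Complexity]; I.2.8 [Artificial Intelligence]

**General Terms:** Algorithms, Theory

**Keywords:** epistasis, linkage, probe, Fourier coefficient, query complexity

## 1. BACKGROUND AND MOTIVATION

The Fourier coefficients of low order carry the basic statistics of a fitness function: its mean, the main effect of each variable, and the averages of low-order schemata. For a function of bounded epistasis, a maximal coefficient is the value of a single probe. A coefficient of low order, in contrast, may receive a contribution from every subfunction. It is natural to ask whether all these subfunctions must be found before the coefficient can be known.

Heckendorn and Wright [11] developed probes for binary strings, following the perturbation tests of Munetomo and Goldberg [13]. Zhou, Sun and Heckendorn [17] extended probes to alphabets of size $M$. Their algorithms compute the coefficients from the top down, the deterministic one with $M^k\binom Lk$ evaluations, and they asked how probe methods scale on non-binary alphabets. For binary functions with $m$ subfunctions, Choi, Jung and Kim [5] later found all coefficients with $O(m\log L)$ evaluations, and Bshouty and Mazzawi [3] with $O(m\log L/\log m)$. Choi, Jung and Moon [6] bounded the cost of linkage discovery, and sparse transforms are studied in [8, 9]. Recovering the whole function needs at least $m(M-1)^k$ evaluations in the worst case, since it can have that many free parameters.

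Another line of work computes averages exactly from a fixed design. It includes orthogonal arrays [1, 4, 10, 14], signed designs [7], and rules for Shapley values of bounded interaction order [16]. These designs allow for every possible interaction, and their size grows with $L$. When the linkage is known, one can first merge unlinked variables. With the binary arrays of [1], this gives the mean in $O(m^{\lfloor k/2\rfloor/2})$ evaluations, which is sublinear in $m$ only for $k\le3$. We know of no earlier bound sublinear in $m$ for larger $k$ or for unknown linkage.

This paper determines the dependence on $m$ up to logarithmic factors. For a coefficient of order $j\le k-2$, put $s=\lfloor (k-j)/2\rfloor$ and $\nu=1+m/M$. The table gives the worst-case number of noise-free evaluations, up to factors depending only on $k$. The lower bounds assume $L\ge m+k$.

| Linkage | Algorithms | Lower bound | Upper bound |
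|---|---|---|---|
| known | all | $M^k+M^{k-1}\sqrt m$ | the same |
| unknown | adaptive, randomized | $M^k+M^{k-1}\sqrt m$ | $M^k\sqrt\nu\,\log^s 2\nu$ |
| unknown | non-adaptive, randomized | $M^k+M^{k-1}m$ | the same |
| unknown | adaptive, deterministic | $M^k+M^{k-1}m$ | not studied here |

The analysis in [17] assumes $m=O(L)$ with $M$ and $k$ fixed. In that setting, the second row gives an exact coefficient from about $\sqrt L$ evaluations, far fewer than the number of variables.

Section 2 fixes notation. Section 3 reduces the problem to computing a mean over an alphabet of constant size. Section 4 proves the lower bounds. Sections 5 and 6 give the non-adaptive and adaptive algorithms, and Section 7 discusses what remains open.

## 2. NOTATIONS

1. $\widetilde M=\{0,\dots,M-1\}$ with $M\ge2$. We write $\mathbb Eg$ for the average of a function $g$ over its domain. For a **mask** $a\in\widetilde M^L$, let $\psi_a(x)=e^{2\pi\sqrt{-1}\,a\cdot x/M}$ and $\omega_a(f)=\mathbb E[f\bar\psi_a]$. The **support** of $a$ is its set of nonzero positions, and its **order** is the size of the support.

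2. A **layout** of $g$ is a family $H$ of sets of positions such that $g=\sum_{e\in H}g_e$, where $g_e$ depends only on the positions in $e$. For example, the maximal hyperedges of the linkage hypergraph form a layout. We call $g$ a **$(t,m)$-function** if it has a layout of at most $m$ sets, each of size at most $t$. It is **$t$-bounded** if this holds for some $m$. The space of real functions with layout $H$ is $\mathcal F(H)$.

3. For a set $B$ of positions, $x^B$ is the string $x$ with the positions in $B$ reset to $0$. The **anchored components** of $g$ (see [12]) are
$$g_{[S]}(x)=\sum_{B\subseteq S}(-1)^{|B|}g(x^{B\cup\bar S}),$$
where $\bar S$ is the complement of $S$. By inclusion and exclusion, $g=\sum_Sg_{[S]}$. The component $g_{[S]}$ depends only on the positions in $S$ and vanishes when any of them is $0$. It is identically zero unless $S$ lies in a set of the layout. Its whole table costs $M^{|S|}$ evaluations. Two positions are **linked** if both lie in some $S$ with $g_{[S]}\ne0$.

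4. For a partition $\pi$ of the positions, the **tied mean** $D_\pi g$ is the average of $g$ over the strings that are constant on each class. A map defined on the positions is identified with its partition into fibers. If $g_e$ depends only on $e$, then $D_\pi g_e$ depends only on the partition induced on $e$. It equals $\mathbb Eg_e$ when that partition consists of singletons.

5. The input is a real $(k,m)$-function $f$ on $\widetilde M^L$, with $m\ge1$. Auxiliary functions may be complex. An algorithm knows $k,M,L,m$ and the mask $a$, and receives exact values of $f$. It **computes** $\omega_a$ if it returns the exact value with probability at least $2/3$ on every input. The linkage is **known** if the algorithm is also given a layout of at most $m$ sets of size at most $k$. A **non-adaptive** algorithm chooses all its strings before seeing any value.

Logarithms written $\log$ are binary. Implied constants depend only on $k$ unless stated otherwise.

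## 3. PROBES AND TIED MEANS

Let $a$ have support $J$ and order $j$. For a background string $c$ on the other positions, the probe of [17] is
$$P(f,a,c)=M^{-j}\sum_{u\in\widetilde M^J}\bar\psi_a(u)\,f(u,c).$$
The first theorem restates its basic property in the form that we need.

**THEOREM 1.** (Probe Average) *Let $j\le k$, and let $m_a$ be the number of sets in the layout of $f$ that contain $J$. Then $g(c)=P(f,a,c)$ is a $(k-j,m_a)$-function with $\mathbb Eg=\omega_a$. One value of $g$ costs $M^j$ evaluations of $f$.*

PROOF. If $e$ misses a position of $J$, summing over that position cancels $f_e$. Otherwise the probe of $f_e$ depends only on $e\setminus J$. Averaging over $c$ gives the definition of $\omega_a$. □

It therefore suffices to compute the mean of a $(t,m)$-function, where $t=k-j$. If $t=0$, one background is enough. If $t=1$, the $M$ constant backgrounds are enough. In both cases $\omega_a$ costs $M^k$ evaluations. The algorithms below are for $t\ge2$.

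The next theorem combines Bush's polynomial arrays [4] with extrapolation, so that $M$ need not be a prime power.

**THEOREM 2.** (Cost of a Tied Mean) *If $\pi$ has at most $2^tM$ classes, there is a fixed linear combination of $O(M^t)$ evaluations that equals $D_\pi g$ for every $t$-bounded $g$.*

PROOF. Let $p\ge2^tM$ be a power of two, and assign distinct elements of $\mathbb F_p$ to the classes. Evaluate a uniformly random polynomial of degree less than $t$ at these elements. Convert each value to a symbol by a map that sends $M$ field elements bijectively to $\widetilde M$ and all others to $0$. Any $t$ classes then receive independent symbols. Each symbol has law $\theta U+(1-\theta)\delta_0$, where $U$ is uniform, $\delta_0$ is the point mass at $0$, and $\theta=M/p$.

Each subfunction meets at most $t$ classes. So the average of $g$ over these $p^t$ strings is $\Gamma(\theta)$, for a polynomial $\Gamma$ of degree at most $t$ that does not depend on $p$. Moreover $\Gamma(1)=D_\pi g$. Interpolate from the $t+1$ smallest admissible values of $p$, all of which are $O(M)$. □

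### 3.1 Reducing the Alphabet

Put $q=2^t$, and fix a map $h$ from the positions to $\widetilde M$. We construct a function whose input assigns a **label** $\ell_v\in\mathbb F_q$ to each position $v$.

**THEOREM 3.** (Alphabet Reduction) *There is a linear map $g\mapsto G$, from $t$-bounded functions over $\widetilde M$ to functions of the labels, with the following properties. Here $G_e$ is the image of a subfunction $g_e$ with $|e|\le t$.*

1. *Each value of $G$ is a fixed linear combination of $O(M^t)$ values of $g$.*
2. *$G_e$ depends only on the differences $\ell_u-\ell_v$ with $u,v\in e$ and $h(u)=h(v)$. In particular, it is constant if $h$ is injective on $e$.*
3. *$\mathbb EG_e=\mathbb Eg_e$, and hence $\mathbb EG=\mathbb Eg$.*

PROOF. For $1\le i\le t$, choose an additive surjection $\tau_i:\mathbb F_q\to\mathbb F_2^i$. Let $\pi_i(\ell)$ be the partition given by $v\mapsto(h(v),\tau_i(\ell_v))$. Choose interpolation weights $\lambda_i$ such that $\sum_i\lambda_i\gamma(2^{-i})=\gamma(0)$ for every polynomial $\gamma$ of degree less than $t$. Define
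$$G(\ell)=\sum_{i=1}^t\lambda_i\,D_{\pi_i(\ell)}g .$$
Property 1 follows from Theorem 2. Two positions share a class of $\pi_i(\ell)$ exactly when $h(u)=h(v)$ and $\tau_i(\ell_u-\ell_v)=0$. This gives property 2.

For property 3, the case $e=\emptyset$ follows from $\sum_i\lambda_i=1$. Otherwise let $\ell$ be uniform and put $p=2^i$. The values $\tau_i(\ell_v)$ induce a given partition of $e$ into $b$ blocks with probability
$$\frac{p(p-1)\cdots(p-b+1)}{p^{|e|}} .$$
This is a polynomial in $1/p$ of degree less than $t$. Its constant term is $1$ if $b=|e|$, and $0$ otherwise. The induced partition and $h$ together determine $D_{\pi_i(\ell)}g_e$. Hence the average of $D_{\pi_i(\ell)}g_e$ is $\gamma_e(2^{-i})$, for a single polynomial $\gamma_e$ of degree less than $t$ with $\gamma_e(0)=\mathbb Eg_e$. Now apply the weights $\lambda_i$. □

A uniformly random $h$ fails to be injective on a given set with probability at most $t^2/M$. So the reduction shrinks the alphabet to constant size and leaves only $O(m/M)$ nonconstant subfunctions in expectation.

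## 4. LOWER BOUNDS

We begin with a standard averaging argument.

**THEOREM 4.** (Invisible Functions) *Fix a layout $H$ and one or more target coefficients. Suppose that, for every set $Q$ of at most $N$ strings, some $f_Q\in\mathcal F(H)$ vanishes on $Q$ and has a nonzero target coefficient. Then no algorithm computes the targets on $\mathcal F(H)$ with at most $N$ evaluations, even if it is adaptive and randomized.*

PROOF. Let $\mathcal Q$ be the finite family of these sets. Take $f=\sum_{Q\in\mathcal Q}\xi_Qf_Q$, with the $\xi_Q$ independent and uniform in $\{1,\dots,T\}$.

Consider a deterministic algorithm. Fix $Q$ and all multipliers other than $\xi_Q$. The $T$ remaining functions agree on $Q$ and have different targets. If the algorithm evaluates exactly the set $Q$ on one of them, it behaves identically on all of them, and is correct on at most one. Summing over $Q$, its success probability is at most $|\mathcal Q|/T$.

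The same bound holds for a mixture of deterministic algorithms. Take $T$ large. □

The next proof adapts the dimension argument behind Rao's bound [14].

**THEOREM 5.** (Lower Bound with Known Linkage) *Let $L\ge m+k$. Computing a coefficient of order $j\le k$ needs at least $M^k$ evaluations in the worst case. If $j\le k-2$, it also needs at least $M^{k-2}(M-1)\sqrt m$. Both bounds hold for adaptive randomized algorithms that know the linkage.*

PROOF. Take a $k$-set $e\supseteq J$. If $|Q|<M^k$, some assignment $c$ to $e$ does not occur in $Q$. The indicator $\mathbf 1[x_e=c]$ vanishes on $Q$ and has $|\omega_a|=M^{-k}$. Theorem 4 gives the first bound.

For the second, choose $K\supseteq J$ of size $k-2$ and a disjoint set $V$ of $n=\lfloor\sqrt m\rfloor+1$ positions. Let $H$ consist of the sets $K\cup\{u,v\}$ with distinct $u,v\in V$. There are $\binom n2\le m$ of them. Let $U_v$ be the space of real functions of $x_v$ with mean zero. It has dimension $M-1$.

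Suppose $|Q|<M^{k-2}(M-1)n$. For some assignment $c$ to $K$, the set $Q_c=\{x\in Q:x_K=c\}$ has fewer than $(M-1)n$ elements. So some nonzero $\varphi\in\bigoplus_{v\in V}U_v$ vanishes on $Q_c$. The function
$$f_Q=\mathbf 1[x_K=c]\,\varphi^2$$
lies in $\mathcal F(H)$ and vanishes on $Q$. It has $|\omega_a|=M^{2-k}\,\mathbb E\varphi^2>0$. Apply Theorem 4. □

When the linkage is unknown, the clique in this proof can be replaced by a star whose center is hidden.

**THEOREM 6.** (Hidden Star) *Let $L\ge m+k$ and $j\le k-2$, and let the linkage be unknown. An algorithm that computes $\omega_a$, and is either deterministic or non-adaptive, needs more than $\frac12M^{k-2}(M-1)m$ evaluations in the worst case.*

PROOF. Take $K$, $V$ and $U_v$ as above, but with $|V|=m+1$. For $v\in V$, let $H_v$ consist of the $m$ sets $K\cup\{u,v\}$ with $u\in V\setminus\{v\}$.

Let $|Q|\le\frac12M^{k-2}(M-1)m$, and choose $c$ with $|Q_c|\le\frac12(M-1)m$. Call $v$ **exposed** by $Q$ if every $\varphi=\sum_u\varphi_u\in\bigoplus_uU_u$ that vanishes on $Q_c$ has $\varphi_v=0$. Restriction to $Q_c$ is injective on the sum of the exposed spaces $U_v$. Hence at most $m/2$ positions are exposed.

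If $v$ is not exposed, take such a $\varphi$ with $\varphi_v\ne0$ and put
$$f_{Q,v}=\mathbf 1[x_K=c]\,\varphi\,\varphi_v .$$
This function lies in $\mathcal F(H_v)$ and vanishes on $Q$. It has $|\omega_a|=M^{2-k}\,\mathbb E\varphi_v^2>0$.

For a deterministic algorithm, let $Q$ be the set evaluated on the zero function. The algorithm gives the same answer on $0$ and on $f_{Q,v}$, so it errs on one of them.

For a non-adaptive algorithm, choose $v$ uniformly and put $f=\sum_Q\xi_Qf_{Q,v}$. The sum is over all sets $Q$ within the size bound that do not expose $v$, and the multipliers are as in Theorem 4. Fix the algorithm's random choices. This fixes its set $Q$ independently of $v$, so $v$ is exposed with probability less than $1/2$. If $v$ is not exposed, changing $\xi_Q$ changes $\omega_a$ and no observed value. The success probability is thus at most $1/2+1/T$, which is below $2/3$ for large $T$. □

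## 5. COMPUTING A COEFFICIENT USING NON-ADAPTIVE ALGORITHMS

Both algorithms in this section average the function $G$ of Theorem 3 over a linear space of labels. This is the familiar subsampling step of sparse Fourier transforms (see [8]).

Let $R=q^d$ with $d\ge0$. Give each position a point $(h(v),w_v)\in\widetilde M\times\mathbb F_q^d$, and put
$$\Lambda g=\frac1R\sum_{z\in\mathbb F_q^d}G\big((z\cdot w_v)_v\big).$$
The functional $\Lambda$ is linear and costs $O(M^tR)$ non-adaptive evaluations of $g$.

Consider a set $e$ of at most $t$ positions. For $v\in e$, let $v^*$ be the first position of $e$ with $h(v^*)=h(v)$. There are $\rho(e)=|e|-|h(e)|$ positions with $v\ne v^*$. Call $e$ **regular** if their vectors $w_v-w_{v^*}$ are linearly independent. In that case the label differences $z\cdot(w_v-w_{v^*})$ are independent and uniform, as they are for uniform labels. Theorem 3 then gives
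$$\Lambda g_e=\mathbb Eg_e\qquad\text{for regular }e. \tag{1}$$
If the $w_v$ are independent and uniform, so are these difference vectors. A union bound over their nontrivial linear combinations gives
$$\Pr[\,e\text{ is irregular}\mid h\,]\le q^t/R. \tag{2}$$

**THEOREM 7.** (Non-adaptive Computation) *Without knowledge of the linkage, a non-adaptive randomized algorithm computes any given coefficient with $O(M^k+M^{k-1}m)$ evaluations.*

PROOF. Let $g$ be the function of Theorem 1, with $t\ge2$. Choose all the points independently and uniformly. A set with $\rho(e)=0$ is regular. By (2), each set is therefore irregular with probability at most $t^2q^t/(MR)$.

Let $R$ be the least power of $q$ with $MR\ge3t^2q^tm$, so that $R=O(1+m/M)$. With probability at least $2/3$, all sets of the layout are regular. Then $\Lambda g=\mathbb Eg$ by (1). The cost is $O(M^jM^tR)$. □

Knowledge of the linkage helps in two ways. We can exclude the most likely kind of irregularity, and we can repair the irregular sets that remain.

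**THEOREM 8.** (Computation with Known Linkage) *If the linkage is known, a deterministic non-adaptive algorithm computes any given coefficient with $O(M^k+M^{k-1}\sqrt m)$ evaluations.*

PROOF. Again let $g$ be the function of Theorem 1, with $t\ge2$. Let $\mathcal S$ be the family of all subsets of the sets in its layout. Then $|\mathcal S|\le2^tm$ and $g=\sum_{S\in\mathcal S}g_{[S]}$.

Join two positions if they lie in a common set of the layout. This graph has at most $\binom t2m$ edges. In a proper coloring with the least number $\chi$ of colors, every two color classes are joined by an edge. Hence $\binom\chi2\le\binom t2m$, and so $\chi\le t\sqrt m+1\le t^2\sqrt m$.

Let $R$ be the least power of $q$ with $MR\ge t^2\sqrt m$. Thus $R=O(1+\sqrt m/M)$. Map the colors into $\widetilde M\times\mathbb F_q^d$ by a uniformly random injection, and give each position the point of its color.

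Fix $S\in\mathcal S$. Its points are distributed as independent uniform points conditioned on being distinct. The condition has probability at least $1/2$, since $MR\ge t^2$. If the points are distinct and $\rho(S)\le1$, then $S$ is regular, because a single nonzero vector is independent.

For independent points, $\rho(S)\ge2$ requires two positions that each repeat an earlier value of $h$. This has probability at most $t^4/M^2$. Together with (2),
$$\Pr[\,S\text{ is irregular}\,]\le\frac{2t^4q^t}{M^2R}.$$
So some injection leaves only $O(m/(M^2R))$ irregular sets. This number is $O(R)$, since $m\le M^2R^2$. Fix such an injection, which requires no evaluations. By (1),
$$\mathbb Eg=\Lambda g+\sum_{S\in\mathcal S\text{ irregular}}\big(\mathbb Eg_{[S]}-\Lambda g_{[S]}\big).$$
Each correction is determined by the table of $g_{[S]}$, which costs at most $M^t$ values of $g$. The total is $O(M^tR)$ values of $g$, or $O(M^kR)$ evaluations of $f$. □

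## 6. STOCHASTIC COMPUTATION WITH UNKNOWN LINKAGE

In this section the alphabet has an arbitrary size $q\ge2$. The algorithm starts with all positions tied in one class. It splits classes until no two linked positions share a class, and it keeps track of the tied mean as it goes. The next theorem shows that the change caused by one split is the mean of a much simpler function.

Let $\pi'$ arise from $\pi$ by splitting a class $A$ into $A_0$ and $A_1$. Empty classes are allowed. Write $g(y;b,b')$ for the value of $g$ when $A_0$ carries the symbol $b$, $A_1$ carries $b'$, and the other classes carry the symbols listed in $y$. Define
$$g_A(y)=q^{-2}\sum_{b,b'}\big(g(y;b,b')-g(y;b,b)\big).$$

**THEOREM 9.** (Splitting) *Let $g$ have a layout whose sets have size at most $t$, where $t\ge2$. Suppose that $\mu_A$ of these sets have two or more positions in $A$. Then $g_A$ is a $(t-2,\mu_A)$-function, one value of $g_A$ costs $q^2$ values of $g$, and*
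$$D_{\pi'}g=D_\pi g+\mathbb Eg_A .$$

PROOF. The identity and the cost follow from the definition. If $e$ misses $A_0$ or $A_1$, then $g_e$ depends on at most one of the two symbols, and its two averages cancel. Otherwise $e$ has two positions in $A$ and meets at most $t-2$ other classes. □

To decide whether a class should be split, we use a second difference. This is the nonlinearity check of [13], applied to sets of positions as in [2]. A **trial** on $A$ chooses a uniform subset $B\subseteq A$ and a uniform string $x$, and computes
$$\Delta(x)=g(x)-g(x^B)-g(x^{A\setminus B})+g(x^A).$$
The following bound is a form of Theorem 15 of [17].

**THEOREM 10.** (Class Test) *Let $g$ be $t$-bounded. If $A$ contains no linked pair, every trial gives $0$. Otherwise a trial is nonzero with probability at least $\frac12q^{-t}$.*

PROOF. The function $\Delta$ is the sum of the components $g_{[S]}$ for which $S$ meets both $B$ and $A\setminus B$. This proves the first claim.

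If $A$ contains a linked pair, $B$ separates that pair with probability $1/2$. In that event, take a maximal $S$ in the sum with $g_{[S]}\ne0$. By maximality,
$$\sum_{C\subseteq S}(-1)^{|C|}\Delta(x^C)=g_{[S]}(x).$$
So for every assignment outside $S$, at least one of the $q^{|S|}$ assignments to $S$ makes $\Delta$ nonzero. □

Figure 1 gives the algorithm. The $i$-th use of Test in the whole run, counted across all recursive calls, makes $\lceil2q^k\ln(20i^2)\rceil$ independent trials. It is positive if some trial is nonzero.

```
Mean(g, t)
  π ← the partition with one class, marked open
  total ← D_π g
  if t ≤ 1 then return total
  while π has an open class A do
    if Test(g, A) is negative then
      mark A closed
    else
      put each position of A into A0 or A1 by a fair coin
      total ← total + Mean(g_A, t − 2)
      replace A in π by the open classes A0 and A1
    endif
  endwhile
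  return total
```

**Figure 1: Computing the mean of a $t$-bounded function**

For example, let $q=3$ and $g=\mathbf 1[x_1=x_2]+x_3$. The first tied mean is $2$. Splitting the positions into $\{1,3\}$ and $\{2\}$ gives the constant $g_A=-2/3$. Neither new class contains a linked pair, and the algorithm returns $4/3$.

**THEOREM 11.** (Analysis of Mean) *Let $g$ be a $(t,\mu)$-function with $2\le t\le k$ and $\mu\ge1$, and put $s=\lfloor t/2\rfloor$. Let $W$ be the total number of calls of Mean. With constants depending on $q$ and $k$:*

1. *The expectation of $W$ is $O(\sqrt\mu\,\log^{s-1}2\mu)$.*
2. *The run uses $O(W\log2W)$ values of $g$.*
3. *The output is $\mathbb Eg$ with probability at least $11/12$.*

PROOF. *Part 1.* Let $W_t(\mu)$ be the supremum of the expected number of calls over all $(t,\mu)$-functions. Thus $W_0=W_1=1$.

Toss the splitting coins of the top call in advance, giving each position an infinite random bit string. Every class that can occur in this call consists of the positions with some prefix $\sigma$. Let $\mu_\sigma$ be the number of sets of the layout with at least two positions in that class. A given pair lies in the class with probability $4^{-|\sigma|}$, so
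$$\mathbb E\mu_\sigma\le t^2\mu\,4^{-|\sigma|}. \tag{3}$$
By Theorem 10, a class is split only if $\mu_\sigma\ge1$. Recursive calls use fresh randomness, so Theorem 9 gives
$$\mathbb EW\le1+\sum_\sigma\mathbb E\big[\mathbf 1[\mu_\sigma\ge1]\,W_{t-2}(\mu_\sigma)\big]. \tag{4}$$
For $t=2,3$, the sum is at most
$$\sum_{l\ge0}2^l\min(1,\,t^2\mu4^{-l})=O(\sqrt\mu).$$

For $t\ge4$, induction and $\mu_\sigma\le\mu$ bound the quantity in brackets in (4) by $O(\sqrt{\mu_\sigma}\,\log^{s-2}2\mu)$. Since $\mu_\sigma$ is a nonnegative integer,
$$\mathbb E\sqrt{\mu_\sigma}\le\min\big(\sqrt{\mathbb E\mu_\sigma},\ \mathbb E\mu_\sigma\big).$$
There are $2^l$ prefixes of length $l$. So by (3),
$$\sum_\sigma\mathbb E\sqrt{\mu_\sigma}\le\sum_{l\ge0}\min\big(t\sqrt\mu,\ t^2\mu2^{-l}\big)=O(\sqrt\mu\,\log2\mu).$$
This completes the induction. In particular, the run ends with probability one.

*Part 2.* Each call tests its initial class at most once. Each split creates two classes and one recursive call. So there are at most $3W$ tests, each with $O(\log2W)$ trials. Each call also uses $q$ values for its first tied mean. A value of any function in the recursion costs at most $q^t$ values of $g$.

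*Part 3.* Given the history, the $i$-th test is negative on a class with a linked pair with probability at most $1/(20i^2)$. These probabilities sum to less than $1/12$.

Suppose that no such error occurs. By induction on $t$, all recursive calls return exact means. The base case $t\le1$ holds because every tied mean of a $1$-bounded function is its mean. Theorem 9 then shows that `total` equals $D_\pi g$ after each pass through the loop. At the end no class contains a linked pair, so $D_\pi g_{[S]}=\mathbb Eg_{[S]}$ for every $S$. Hence the output is $\mathbb Eg$. □

**THEOREM 12.** (Computation with Unknown Linkage) *Let $j\le k-2$, $s=\lfloor(k-j)/2\rfloor$ and $\nu=1+m/M$. Without knowledge of the linkage, an adaptive randomized algorithm computes any given coefficient of order $j$ with*
$$O\big(M^k\sqrt\nu\,\log^s2\nu\big)$$
*evaluations.*

PROOF. Put $t=k-j$ and $q=2^t$. Form $g$ by Theorem 1, and form $G$ by Theorem 3 with a uniformly random $h$. Then $\mathbb EG=\omega_a$, and one value of $G$ costs $O(M^k)$ evaluations of $f$.

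By Markov's inequality, with probability at least $11/12$ the map $h$ is non-injective on at most $12t^2m/M$ sets. In that event $G$ is a $(t,\mu)$-function with $\mu=O(\nu)$, the constant subfunctions being merged into one.

Run Mean$(G,t)$. By Theorem 11 and Markov's inequality, it makes $O(\sqrt\nu\log^{s-1}2\nu)$ calls with probability at least $11/12$. Its output is correct with probability at least $11/12$. Stop the run if it exceeds the resulting budget of evaluations. The total probability of failure is at most $1/4$. □

The value of $m$ is used only to set the budget. Without the cutoff, the algorithm is still correct and within the bound with probability at least $3/4$. For instance, let $f$ count the satisfied clauses of a hidden formula with exactly $k\ge2$ distinct variables in each clause. Its mean is $(1-2^{-k})m$. The exact number of clauses can therefore be found from $O(\sqrt m\,\log^{\lfloor k/2\rfloor}2m)$ evaluations.

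The last result interpolates between one coefficient and the whole spectrum.

**COROLLARY 13.** (Several Coefficients) *Fix $M$ and $k\ge3$, and let $1\le r\le m$. Without knowledge of the linkage, any $r$ given coefficients can be computed together with $O(\sqrt{rm}\,\log^{\lfloor k/2\rfloor}2m)$ evaluations, where the constant depends on $M$ and $k$. If $L\ge m+k$, some choice of $r$ coefficients needs at least $\sqrt{rm}$ evaluations, even with known linkage.*

PROOF. Coefficients of order above $k$ are zero. For each other target mask $a$, run Mean on its probe function with $q=M$. Use one test counter for all the runs, so that the total probability of a test error is less than $1/12$.

A set of the layout contains the supports of at most $M^k$ masks. Hence $\sum_am_a\le M^km$, and the Cauchy–Schwarz inequality gives $\sum_a(1+\sqrt{m_a})=O(\sqrt{rm})$. The upper bound follows from Theorem 11 and Markov's inequality, applied to the total number of calls.

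For the lower bound, take order-one masks $a_1,\dots,a_r$ at distinct positions $p_1,\dots,p_r$. Take a disjoint set $V$ of $n=\lfloor\sqrt{m/r}\rfloor+1$ positions. This is possible because $r+n\le m+2$. Let $H$ consist of the $r\binom n2\le m$ triples $\{p_i,u,v\}$ with distinct $u,v\in V$.

Consider the functions $\Phi=\sum_i\psi_{a_i}\varphi_i$, where each $\varphi_i$ lies in the complex span of the spaces $U_v$, $v\in V$, from Theorem 5. They form a space of dimension $rn(M-1)>\sqrt{rm}$. If $|Q|\le\sqrt{rm}$, some such $\Phi$, with some $\varphi_i\ne0$, vanishes on $Q$. Then $\Phi\bar\varphi_i$ has layout $H$, vanishes on $Q$, and has $\omega_{a_i}=\mathbb E|\varphi_i|^2>0$. Its real or imaginary part serves as $f_Q$ in Theorem 4. □

## 7. CONCLUSION AND DISCUSSION

For fixed $M$ and $k$ and for $L\ge m+k$, one Fourier coefficient of order at most $k-2$ costs $\sqrt m$ noise-free evaluations in the worst case, up to logarithmic factors. This holds whether or not the linkage is known, so an adaptive randomized algorithm gains little from being told the linkage. For a non-adaptive algorithm, the same information changes the cost from $\Theta(M^k+M^{k-1}m)$ to $\Theta(M^k+M^{k-1}\sqrt m)$.

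Two gaps remain for adaptive randomized algorithms with unknown linkage. One is the factor $\log^s2\nu$. One of these logarithms comes from repeating the tests. The others come from summing over the depths of nested splits, much as in Smolyak's sparse grids [15]. The second gap is a factor of up to $\sqrt M$ between Theorems 5 and 12 when the alphabet grows.

All results concern exact evaluations. The algorithms test values for equality with zero and use signed weights, so we claim no tolerance to noise. The lower bounds place no limit on the range or precision of the fitness values. They leave open whether subfunctions with small integer values allow still fewer evaluations.
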